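# The In-sample Hessian of High-dimensional Smoothed Quantile Regression: Leverage Correction and a Sharp Bandwidth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased inference for $\ell_1$-penalized smoothed quantile regression inverts the Hessian of the smoothed loss at the fitted coefficients. This matrix is treated as a kernel density estimate, although the fit has pulled residuals into the kernel window. We determine what it estimates.

Our tool is an inequality valid for every design, penalty level and bandwidth $h$: each principal minor of the Jacobian of the fitted scores integrates to at most one over the corresponding responses. It implies that, once each kernel weight is multiplied by one minus its leverage, the Hessian has a stochastic error that does not depend on the sparsity $s$. For the uniform kernel and $h\asymp1/n$, the number of residuals in the window minus the number of fitted parameters is asymptotically Poisson whenever $s\log p=o(n)$.

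Under Gaussian designs with sign recovery, the uncorrected Hessian is inflated by $s\int K^2/(nh)$ times the covariance matrix. For independent Gaussian covariates we find the exact limiting coverage of the intervals of Yan, Wang and Zhang (2023) on the active set. It is nominal if and only if $nh\gg s\sqrt{\log p}$. The corrected intervals remain valid down to $nh\gg(\log p)^4$, without sample splitting.

**Keywords:** High-dimensional quantile regression, convolution smoothing, debiased method, leverage, area formula

## 1. Introduction

Standard errors in quantile regression (Koenker and Bassett, 1978) depend on the conditional error density at zero. Under heteroscedasticity this density enters through the matrix $J=\mathbb E[f_{\varepsilon|x}(0)xx^\top]$, which is usually estimated by the kernel method of Powell (1991). Convolution smoothing (Fernandes et al., 2021; He et al., 2023; Tan et al., 2022b) appears to supply that estimate at no cost, because the Hessian of the smoothed loss is exactly Powell's matrix.

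Yan et al. (2023) built high-dimensional inference on this observation. They compute the $\ell_1$-penalized smoothed quantile regression ($\ell_1$-SQR) estimator and invert its Hessian by the CLIME program of Cai et al. (2011). They then apply the debiasing step of Zhang and Zhang (2014) and Van de Geer et al. (2014). Other approaches to the same inference problem include Zhao et al. (2014), Belloni et al. (2019), Giessing and Wang (2021) and Jacobson et al. (2026). The distinctive feature of Yan et al. (2023) is that one sample and one bandwidth serve both to fit the coefficients and to estimate the density.

This double use raises a question. The loss has its curvature inside the kernel window, so the fit tends to hold residuals there, and the Hessian then counts those same residuals. *What does this Hessian estimate, and how small can the bandwidth be?*

Existing analyses bound the effect of the fit without identifying it. In growing dimension, He et al. (2023) and Tan et al. (2022a) use bounds that are uniform over a neighborhood of the true parameter, so the dimension enters the stochastic error. In the sparse case, the error bound of Yan et al. (2023, Theorem 2) contains the term $s^2(\log p)^3/(nh^3)$ when $p\ge n$. Their coverage theorem assumes $s\lesssim\sqrt{\log p}$ and leads to the window $n^{-1/3}\lesssim h\lesssim n^{-1/4}$. A Hessian computed on held-out data avoids the problem, but it says nothing about the matrix that is actually used.

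The closest earlier ideas come from robust regression. Huber (1973) used formal expansions to derive the correction factor $1+(p/n)\operatorname{Var}\psi'/(\mathbb E\psi')^2$ for the average curvature of an M-estimator with score function $\psi$. Bellec (2020), Bellec and Shen (2021) and Bellec et al. (2021) computed the Jacobian of the fitted scores of penalized M-estimators. They showed that its trace is the right normalization for Gaussian designs with $p\lesssim n$, independent errors and a fixed loss. For the Huber Lasso that trace is the number of inliers minus the number of selected variables. We take this Jacobian from their work. What is new is its distribution theory, for arbitrary designs, heteroscedastic errors and a loss whose curvature diverges. For unsmoothed quantile regression, Goh and Knight (2009) studied studentization by inconsistent density estimates in fixed dimension, and Gibbs et al. (2025) corrected the effect of overfitting on predictive coverage.

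This paper makes three contributions.

1. We prove a determinantal inequality for the Jacobian of the fitted scores, with no condition on the design. It gives a Poisson tail bound and a Poisson limit law for the leverage-corrected kernel weights.

2. We show that the leverage-corrected Hessian has stochastic error of order $\sqrt{\log p/(nh)}$ for bounded covariates, whatever the sparsity. For Gaussian designs we identify the bias of the uncorrected Hessian. Huber's factor turns out to be asymptotically exact, even when it diverges.

3. We obtain the sharp lower bandwidth threshold for the intervals of Yan et al. (2023), with the limiting coverage at the threshold. The correction removes this threshold. For one coefficient, it moves the lower end of the bandwidth window from $n^{-1/3}$ to $n^{-1}$, up to logarithms.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

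**Notation:** For a matrix $A$, $\|A\|_\infty$ is the largest absolute entry, $\|A\|_{L_1}$ the largest absolute row sum, and $\|A\|_2$ the operator norm. We write $L=\log p$, and $a_n\ll b_n$ means $a_n/b_n\to0$. The standard normal distribution function is $\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$. Constants $c,C>0$ may change between lines. They depend only on $\tau$, the kernel and the constants in the assumptions.

## 2. Background and problem setup

### 2.1 The $\ell_1$-SQR estimator and debiasing

We observe independent pairs satisfying
$$y_i=x_i^\top\beta^*+\varepsilon_i,\qquad \mathbb P(\varepsilon_i\le0\mid x_i)=\tau\in(0,1),\qquad i=1,\dots,n.$$
Let $X$ be the $n\times p$ design matrix and $f_i$ the conditional density of $\varepsilon_i$. Let $\rho_\tau(u)=u\psi_0(u)$ be the check loss, where $\psi_0(u)=\tau-\mathbb I\{u<0\}$. For a kernel $K$, put $K_h=h^{-1}K(\cdot/h)$ and $\ell_h=\rho_\tau*K_h$. The score $\psi_h=\ell_h'$ increases from $\tau-1$ to $\tau$ and has derivative $K_h$.

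The $\ell_1$-SQR estimator $\hat\beta$ is any measurable choice of a minimizer of
$$\frac1n\sum_{i=1}^n\ell_h(y_i-x_i^\top\beta)+\lambda\|\beta\|_1. \tag{1}$$
Write $\hat\varepsilon_i=y_i-x_i^\top\hat\beta$, $\hat\psi_i=\psi_h(\hat\varepsilon_i)$ and $\hat g=X^\top\hat\psi/n$. The optimality conditions say that $\hat g\in\lambda\,\partial\|\hat\beta\|_1$. The in-sample Hessian and its intended target are
$$\hat J=\frac1n\sum_{i=1}^nK_h(\hat\varepsilon_i)x_ix_i^\top,\qquad J_h=\mathbb E[K_h(\varepsilon)xx^\top].$$

Given a Hessian estimate $A$, let $\hat W$ minimize the entrywise $\ell_1$-norm subject to $\|WA-I\|_\infty\le\gamma_n$. It may be symmetrized by keeping the smaller in magnitude of each pair of transposed entries. With $\hat w_j$ the $j$-th row of $\hat W$ and $\hat\Sigma=X^\top X/n$, the debiased interval for $\beta_j^*$ is
$$\hat\Delta_j(A)=\Big[\hat\beta_j+\hat w_j^\top\hat g\ \pm\ z\sqrt{\tau(1-\tau)\,\hat w_j^\top\hat\Sigma\hat w_j/n}\Big]. \tag{2}$$
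The interval of Yan et al. (2023) is $\hat\Delta_j(\hat J)$.

### 2.2 Correcting the Hessian for leverage

Let $\hat S$ be the support of $\hat\beta$ and $D=\operatorname{diag}(K_h(\hat\varepsilon_i))$. Let $H$ be the orthogonal projection onto the column space of $D^{1/2}X_{\hat S}$. Its diagonal entries are the leverages, and $\hat d=\operatorname{tr}H\le|\hat S|$ is the number of fitted parameters. Define
$$V=D^{1/2}(I-H)D^{1/2},\qquad \hat J^{\rm c}=\frac1n\sum_{i=1}^nV_{ii}\,x_ix_i^\top=\frac1n\sum_{i=1}^n(1-H_{ii})K_h(\hat\varepsilon_i)x_ix_i^\top. \tag{3}$$

Lemma 1 in the appendix shows that $V=\partial\hat\psi/\partial y$ almost everywhere. This explains the correction. As $y_i$ moves across the real line, $\hat\psi_i$ rises by at most one. So $V_{ii}$, as a function of $y_i$, is a kernel of mass at most one. The weight $K_h(\hat\varepsilon_i)$ has more mass, because the fit follows $y_i$ and keeps its residual in the window for longer.

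**Algorithm 1** (Leverage-corrected debiasing).

1. Compute $\hat\beta$ from (1).
2. Compute the leverages $H_{ii}$, at a cost of $O(n|\hat S|^2)$ operations.
3. Form $\hat J^{\rm c}$ by (3), and return the intervals $\hat\Delta_j(\hat J^{\rm c})$.

## 3. Statistical analysis

### 3.1 A determinantal inequality

Two assumptions are used throughout.

**Assumption 1** *$K$ is a symmetric probability density with finite variance and $\kappa_u=\sup K<\infty$. The set $\{K>0\}$ is an open interval on which $K$ is continuous.*

**Assumption 2** *Each $f_i$ is $l_0$-Lipschitz, with $f_i(0)\ge\underline f>0$ and $\sup f_i\le\bar f$.*

Assumption 1 covers the Gaussian, logistic, Epanechnikov and uniform kernels. Assumption 2 is that of Yan et al. (2023). In Theorems 1–3 the design is fixed and arbitrary, as are $\lambda\ge0$ and $h>0$.

**Theorem 1** *Suppose Assumptions 1–2 hold. For every $A\subset\{1,\dots,n\}$ and almost every $y_{A^c}$,*
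$$\int\det V_{AA}\,\mathrm dy_A\le1. \tag{4}$$
*Moreover, let $\pi_i=\min\{1,f_i(0)/f_i(\varepsilon_i)\}$. For every $a\in[0,1]^n$ and $t\ge0$,*
$$\mathbb E\exp\Big(\frac{th}{\kappa_u}\sum_ia_i\pi_iV_{ii}\Big)\le\exp\Big\{(e^t-1)\frac h{\kappa_u}\sum_ia_if_i(0)\Big\}. \tag{5}$$

The right side of (5) is a Poisson moment generating function. The weights $V_{ii}$ all depend on the same fitted vector, yet they obey the tail bound of a sum of independent terms.

To turn (4) into an approximate equality, we need only that most fitted scores are close to the true ones. Define
$$\eta_n=\frac1n\sum_{i=1}^n\mathbb E\,|\hat\psi_i-\psi_0(\varepsilon_i)|.$$

**Theorem 2** *Suppose Assumption 2 holds and $K=\frac12\mathbb I_{(-1,1)}$. Let $N=\#\{i:|\hat\varepsilon_i|<h\}-\hat d$. Then*
$$\mathbb E\binom Nm\le\binom nm(2h\bar f)^m\qquad\text{for every }m\ge1.$$
*If $\eta_n\to0$ and $2h\sum_if_i(0)\to\nu\in(0,\infty)$ as $n\to\infty$, then $N$ converges in distribution to the Poisson law with mean $\nu$.*

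The limit is the same as for the number of true errors in the window. It holds even when $\hat d$ is a large power of $n$, so that almost every residual in the window was put there by the fit.

### 3.2 The corrected Hessian

**Theorem 3** *Suppose Assumptions 1–2 hold, and let $\bar J=n^{-1}\sum_if_i(0)x_ix_i^\top$. Then*
$$\mathbb E\|\hat J^{\rm c}-\bar J\|_\infty\le C\|X\|_\infty^2\Big(\sqrt{\frac{\log 2p}{nh}}+\frac{\log2p}{nh}+\eta_n\Big).$$

The fit enters only through $\eta_n$, which is not divided by any power of $h$. We now bound $\eta_n$ for random designs.

**Assumption 3** *The pairs $(x_i,\varepsilon_i)$ are identically distributed. The variables $u^\top x$, $\|u\|_2=1$, have uniformly bounded sub-Gaussian norms. The eigenvalues of $\Sigma=\mathbb E xx^\top$ are bounded away from zero and infinity.*

**Assumption 4** *$\|\beta^*\|_0\le s$ with $s\ge1$, $p\ge n$, $r_n:=\sqrt{sL/n}\to0$ and $h^2\le r_n$. The penalty is $\lambda=c_\lambda\sqrt{L/n}$ for a sufficiently large constant $c_\lambda$.*

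An intercept is allowed. Unlike Theorem 1 of Yan et al. (2023), Assumption 4 places no lower bound on $h$.

**Corollary 1** *Suppose Assumptions 1–4 hold. Then $\mathbb E\eta_n\le C(h+r_n)$. If also $nh\ge L$, and $\epsilon_n=L\big(\sqrt{L/(nh)}+h+r_n\big)$, then*
$$\|\hat J^{\rm c}-J_h\|_\infty=O_{\mathbb P}(\epsilon_n),\qquad \|\hat J-J_h\|_\infty=O_{\mathbb P}\Big(\epsilon_n+\frac{sL^2}{nh}\Big).$$

**Remark 1** The first claim shows that the condition $\eta_n\to0$ of Theorem 2 holds in probability for all $s=o(n/\log p)$. With the uniform kernel and an intercept, $\hat J^{\rm c}_{11}=N/(2nh)$ and $\hat J_{11}=(N+\hat d)/(2nh)$ exactly. So $nh\to\infty$ is necessary for consistency of the corrected Hessian. When the corrected Hessian is consistent, the uncorrected one also needs $\hat d\ll nh$, whatever the design.

### 3.3 The uncorrected Hessian

For a general kernel, the excess $\hat J-\hat J^{\rm c}$ depends on where the high-leverage residuals lie within the window. We determine this in the following model.

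**Assumption 5** *The covariate $x\sim N(0,\Sigma)$ is independent of $\varepsilon$. The density $f$ of $\varepsilon$ is positive, $\log f$ has a bounded second derivative, and $\mathbb E|(\log f)'(\varepsilon)|<\infty$. The support $S$ of $\beta^*$ has size $s$, $\min_{j\in S}|\beta_j^*|\gg r_n$, and $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_{L_1}\le1/2$.*

This allows normal, Student and Cauchy errors and the Toeplitz covariances simulated by Yan et al. (2023). It is a favorable case, since the estimator recovers the true signs with probability tending to one. Let $R_K=\int K^2$.

**Theorem 4** *Suppose Assumptions 1–5 hold and $\omega_n:=(h+r_n\sqrt L+L/s)^{1/2}\to0$. Then*
$$\Big\|\hat J-\hat J^{\rm c}-\frac{R_K\,s}{nh}\,\Sigma\Big\|_\infty=O_{\mathbb P}\Big(\frac s{nh}\,\omega_n\Big).$$

Here $J_h=f_h\Sigma$, where $f_h=\mathbb EK_h(\varepsilon)\to f(0)$. So when $\epsilon_n\to0$, the in-sample Hessian estimates
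$$(1+\theta_n)J_h,\qquad \theta_n=\frac{R_K\,s}{nhf_h}.$$
Since $\operatorname{Var}K_h(\varepsilon)\sim f(0)R_K/h$, this is Huber's factor with $s$ parameters. Theorem 4 does not require $\theta_n$ to be small.

### 3.4 Confidence intervals

The next assumption is Assumption 5 of Yan et al. (2023), in the exactly sparse form used in their inference theorems.

**Assumption 6** *Each row of $J_h^{-1}$ has at most $k$ nonzero entries, and $\|J_h^{-1}\|_{L_1}\le M'$.*

For a deterministic nonempty set $G$ of coordinates, define the average coverage
$$\operatorname{Cov}(G;A)=\frac1{|G|}\sum_{j\in G}\mathbb P\{\beta_j^*\in\hat\Delta_j(A)\}.$$

**Theorem 5** *Suppose Assumptions 1–4 and 6 hold. Let $|G|\le s$, and suppose*
$$\epsilon_n\ll\gamma_n\ll\frac1{k\sqrt L},\qquad s^3L^5\ll n|G|^2,\qquad nh^4\ll|G|.$$
*Then $\operatorname{Cov}(G;\hat J^{\rm c})\to1-\alpha$. If also $sL^2/(nh)\ll\gamma_n$, then $\operatorname{Cov}(G;\hat J)\to1-\alpha$.*

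**Remark 2** Let $k$ be bounded and $p$ polynomial in $n$. For a single coefficient, the corrected interval is valid whenever $L^4/n\ll h\ll n^{-1/4}$ and $s\ll n^{1/3}/L^{5/3}$. This sparsity condition also appears in Zhao et al. (2014), and we do not try to improve it. For average coverage over $s$ coefficients, it suffices that $s\ll n/L^6$ and $L^4/n\ll h\ll(s/n)^{1/4}$.

The last theorem shows that the uncorrected interval really does need a larger bandwidth, and it locates the threshold exactly.

**Theorem 6** *Suppose Assumptions 1–5 hold with $\Sigma=I$, and that $L^2\ll s\ll n/L^6$ and $L^4/n\ll h\ll(s/n)^{1/4}$. Choose $\epsilon_n+\omega_n\ll\gamma_n\ll L^{-1/2}$, which is possible. Suppose*
$$\mu_n:=\frac{c_\lambda R_K}{f(0)\sqrt{\tau(1-\tau)}}\cdot\frac{s\sqrt{\log p}}{nh}\ \longrightarrow\ \mu\in[0,\infty].$$
*Then*
$$\operatorname{Cov}(S;\hat J)\to\Phi(z-\mu)-\Phi(-z-\mu),\qquad \operatorname{Cov}(S;\hat J^{\rm c})\to1-\alpha.$$
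*For every $j\notin S$, the coverage of $\hat\Delta_j(\hat J)$ tends to $1-\alpha$.*

Thus the uncorrected intervals are valid on the active set if and only if $nh\gg s\sqrt{\log p}$. Their coverage tends to zero when $nh\ll s\sqrt{\log p}$. The inflated Hessian leaves a fraction $\theta_n/(1+\theta_n)$ of the shrinkage bias in place, and it also shortens the interval. The failure cannot be seen on null coefficients.

**Remark 3** The simulations of Yan et al. (2023) use $h=\sqrt{\tau(1-\tau)L}\,n^{-3/10}$, subject to a numerical floor. For this rate the threshold is $s\asymp n^{7/10}$, which lies outside the range of their theorems. The inflation is nevertheless visible at moderate sizes. With $n=p=500$, $\tau=0.7$, normal errors and the Gaussian kernel, the formula for $\theta_n$ gives about $0.9\%$ per fitted coefficient.

## 4. Discussion

The in-sample Hessian is the sum of a density estimate and a leverage term. The density estimate concentrates as though no fitting had taken place. The leverage term has order $s/(nh)$, can be computed from the data, and sets the lower bandwidth threshold for uncorrected inference.

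The results have different scopes. Theorems 1–3 hold for every design, and Corollary 1 and Theorem 5 hold for sub-Gaussian designs with heteroscedastic errors. The constant $R_K$ is proved only under Assumption 5, and the exact coverage limit also requires $\Sigma=I$. Extending these two results to estimators that select false variables remains open. We have treated $h$, $\lambda$ and $\gamma_n$ as nonrandom, have not optimized the logarithms in $\epsilon_n$, and report no numerical experiments.

## Appendix A. Proof of Main Results

We use the area formula in the following form (Evans and Gariepy, 1992). If $T:\mathbb R^m\to\mathbb R^m$ is locally Lipschitz and $E$ is measurable, then $\int_E|\det\nabla T|=\int\#(E\cap T^{-1}\{q\})\,\mathrm dq$.

The next lemma is essentially known (Tibshirani and Taylor, 2012; Bellec, 2020). We include a proof that needs no condition on $X$.

**Lemma 1** *Let $\mathcal L(y)$ be $n$ times the minimum of (1). Then $\mathcal L$ is convex, and its gradient is Lipschitz and equals $\hat\psi$ for every minimizer. For almost every $y$, $\nabla^2\mathcal L(y)=V$.*

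**Proof.** Partial minimization preserves convexity. Keeping a minimizer fixed gives
$$\mathcal L(y+u)\le\mathcal L(y)+\hat\psi^\top u+\frac{\kappa_u}{2h}\|u\|_2^2.$$
A convex function with this bound at every point is differentiable, with Lipschitz gradient $\hat\psi$.

Let $\mathcal I=\{i:D_{ii}>0\}$. Outside $\mathcal I$, we have $\hat\psi_i\in\{\tau-1,\tau\}$. Partition $\mathbb R^n$ into finitely many measurable cells according to $(\operatorname{sign}\hat\beta,\mathcal I,\hat\psi_{\mathcal I^c})$. On each cell,

- $X_{\hat S}^\top\hat\psi$ and $\hat\psi_{\mathcal I^c}$ are constant;
- $y_{\mathcal I}-\psi_h^{-1}(\hat\psi_{\mathcal I})$ lies in the column space of $X_{\mathcal I\hat S}$.

Almost every $y$ is a density point of its cell at which $\hat\psi$ has a symmetric derivative $V'$. At such a point we may differentiate these relations. Hence $V'$ vanishes outside the block $\mathcal I\times\mathcal I$.

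On that block put $Q=D^{-1/2}V'D^{-1/2}$. The first relation gives $HQ=0$, and the second gives $(I-H)(I-Q)=0$. Therefore $Q=I-H$. ■

**Proof of Theorem 1.** Fix $y_{A^c}$. The map $T:y_A\mapsto\hat\psi_A$ is the Lipschitz gradient of a convex function. It takes values in $[\tau-1,\tau]^A$, a cube of volume one. For almost every $y_{A^c}$, its derivative is $V_{AA}$ almost everywhere.

If $T(u)=T(u')$ with $u\ne u'$, convexity makes $T$ constant on the segment between them. So $T$ is injective on the set where its derivative exists and is nonsingular. The area formula now gives (4).

Since $\pi_if_i(\varepsilon_i)\le f_i(0)$, (4) implies
$$\mathbb E\Big[\det V_{AA}\prod_{i\in A}\pi_i\Big]\le\prod_{i\in A}f_i(0).$$
Let $\Pi=\operatorname{diag}(a_i\pi_i)$ and $M=(h/\kappa_u)\Pi^{1/2}V\Pi^{1/2}$. The eigenvalues of $M$ lie in $[0,1]$, and $e^{tu}\le1+(e^t-1)u$ on that interval. As in the theory of determinantal processes (Hough et al., 2006),
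$$e^{t\operatorname{tr}M}\le\det\{I+(e^t-1)M\}=\sum_A(e^t-1)^{|A|}\det M_{AA}.$$
The expectation of the right side is at most $\prod_i\{1+(e^t-1)ha_if_i(0)/\kappa_u\}$. This proves (5). ■

In the next two proofs put $t_0=\underline f/(2l_0)$, so that $f_i\ge\underline f/2$ on $[-t_0,t_0]$.

**Proof of Theorem 2.** For the uniform kernel, $2hV$ is an orthogonal projection of rank $N$. Hence
$$\binom Nm=(2h)^m\sum_{|A|=m}\det V_{AA}, \tag{A.1}$$
and the first claim follows from (4).

For the limit we adapt the usual argument for weak continuity of Monge–Ampère measures (Figalli, 2017). Fix $m$, a set $A$ of size $m$, and $0<t<\min(t_0,1/2)$. Given $\varepsilon_{A^c}$, let $\phi(u)$ be $\mathcal L$ regarded as a function of $u=\varepsilon_A$. Put $\mathfrak m(\mathrm du)=\det\nabla^2\phi(u)\,\mathrm du$ and $\rho(u)=\sum_{i\in A}\rho_\tau(u_i)$. Then $\mathfrak m$ has mass at most one, and
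$$\mathbb E[\det V_{AA}\mid\varepsilon_{A^c}]=\int\prod_{i\in A}f_i(u_i)\,\mathfrak m(\mathrm du).$$

The functions $\phi-\rho$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem there is $\delta=\delta(m,t)>0$ such that
$$\int_{[-t,t]^m}\|\nabla\phi-\nabla\rho\|_1\le\delta \tag{A.2}$$
implies $|\phi-\phi(0)-\rho|<t^2$ on $[-t,t]^m$.

Suppose (A.2) holds, and let $q\in[\tau-1+t,\tau-t]^m$. Since $\rho(u)-q^\top u\ge t\|u\|_1$, the function $\phi(u)-\phi(0)-q^\top u$ is positive on the boundary of $[-t,t]^m$. It therefore has an interior minimum, at which $\nabla\phi=q$. The area formula gives $\mathfrak m([-t,t]^m)\ge(1-2t)^m$. So the conditional expectation above is within $C_mt$ of $\prod_{i\in A}f_i(0)$.

By Markov's inequality, (A.2) fails with probability at most $\delta^{-1}(2/\underline f)^m\sum_{i\in A}\mathbb E|\hat\psi_i-\psi_0(\varepsilon_i)|$. Averaging over $A$,
$$\binom nm^{-1}\sum_{|A|=m}\Big|\mathbb E\det V_{AA}-\prod_{i\in A}f_i(0)\Big|\le C_m\Big(t+\frac{\eta_n}\delta\Big).$$
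Let $n\to\infty$ and then $t\to0$. Since $nh$ is bounded, (A.1) gives $\mathbb E\binom Nm\to\nu^m/m!$. The method of factorial moments completes the proof. ■

**Proof of Theorem 3.** We first compute means. Hold $\varepsilon_{-i}$ fixed and write $\hat\psi_i(u)$ for the score when $\varepsilon_i=u$. This function is nondecreasing, with derivative $V_{ii}$ and total increase at most one. For the tent function $\phi(u)=(1-|u|/t_0)_+$,
$$1-\int\phi\,\mathrm d\hat\psi_i=\frac1{t_0}\int_{-t_0}^{t_0}|\hat\psi_i(u)-\psi_0(u)|\,\mathrm du\le C\,\mathbb E\big[|\hat\psi_i-\psi_0(\varepsilon_i)|\,\big|\,\varepsilon_{-i}\big].$$
Assumption 2 gives $\min\{f_i,f_i(0)\}\ge f_i(0)\phi$ and $\{f_i-f_i(0)\}_+\le\bar f(1-\phi)$. Integrating these against $\mathrm d\hat\psi_i$ and averaging over $i$ yields
$$\frac1n\sum_i\{f_i(0)-\mathbb E\pi_iV_{ii}\}\le C\eta_n,\qquad \frac1n\sum_i\mathbb E(1-\pi_i)V_{ii}\le C\eta_n. \tag{A.3}$$

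Next define the linear functional $T(a)=n^{-1}\sum_ia_i\{\pi_iV_{ii}-f_i(0)\}$. For $a\in[0,1]^n$ and $0<t\le1$, (5) gives
$$\mathbb E\exp\{t\,nhT(a)/\kappa_u\}\le\exp(t^2nh\bar f/\kappa_u).$$
The usual maximal inequality then shows that, for any $m$ such vectors,
$$\mathbb E\max_aT(a)_+\le C\Big(\sqrt{\frac{\log2m}{nh}}+\frac{\log2m}{nh}\Big)=:B_m.$$

This controls only upper deviations. For lower deviations, (A.3) gives
$$\mathbb ET(\mathbf 1)_-=\mathbb ET(\mathbf 1)_+-\mathbb ET(\mathbf 1)\le B_1+C\eta_n.$$
For every $a\in[-1,1]^n$ we also have $\pm T(a)=2T((\mathbf 1\pm a)/2)-T(\mathbf 1)$. Hence, over the $p^2$ vectors $a=(x_{ij}x_{il}/\|X\|_\infty^2)_{i\le n}$,
$$\mathbb E\max_a|T(a)|\le2B_{2p^2}+B_1+C\eta_n.$$
The second bound in (A.3) lets us replace each $\pi_i$ by one. ■

The next lemma collects properties of $\hat\beta$ that hold with no lower bound on $h$. Its proof follows the standard pattern for penalized quantile regression (Belloni and Chernozhukov, 2011). From now on write $r=r_n$ and
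$$\hat\delta=\hat\beta-\beta^*,\qquad v=\hat\psi-\psi_h(\varepsilon),\qquad g=X^\top\psi_h(\varepsilon)/n,\qquad m(\delta)=\mathbb E[x\psi_h(\varepsilon-x^\top\delta)].$$
Assumption 2 gives $|\mathbb E[\psi_h(\varepsilon-t)\mid x]+f_{\varepsilon|x}(0)t|\le C(t^2+h^2)$. Together with Assumption 3, this yields
$$\|m(\delta)+J\delta\|_2\le C(\|\delta\|_2^2+h^2),\qquad \|J_h-J\|_2\le Ch. \tag{A.4}$$
The eigenvalues of $J$, and of $J_h$ for small $h$, are bounded away from zero and infinity.

**Lemma 2** *Under Assumptions 1–4, for large $n$ and with probability at least $1-C/p$, every minimizer satisfies*
$$\|\hat\delta\|_2\le Cr,\qquad \|v\|_1\le Cnr,\qquad \|\hat\beta\|_0\le CsL.$$

**Proof.** *Estimation error.* Let $F_n(\delta)$ be the increment of the unpenalized loss in (1) from $\beta^*$ to $\beta^*+\delta$. By (A.4), $\mathbb EF_n(\delta)\ge c\|\delta\|_2^2-Cr\|\delta\|_2$ for small $\|\delta\|_2$.

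The loss is 1-Lipschitz. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs $\varsigma_i$,
$$\mathbb E\exp\Big(t\sup_{\|\delta\|_1\le R}|F_n-\mathbb EF_n|\Big)\le\mathbb E\exp\Big(4tR\Big\|\frac1n\sum_i\varsigma_ix_i\Big\|_\infty\Big)\le2p\,e^{Ct^2R^2/n}.$$
So for large $c_\lambda$ and any fixed $R$, the supremum is at most $\lambda R/2$ with probability at least $1-2/p$.

Put $\varrho=\sqrt s\lambda=c_\lambda r$, $a=\|\delta\|_2/\varrho$ and $b=\|\delta\|_1/(\sqrt s\varrho)$. The increment of the penalty is at least $\varrho^2(b-2a)$. Take $R=M\sqrt s\varrho$. On the set $\max(a,b)=M$, the increment of (1) is then at least
$$\varrho^2(ca^2-Ca+b-M/2)\ge\varrho^2\{ca^2-(C+1)a+M/2\}.$$
This is positive for a large constant $M$. Convexity gives $\|\hat\delta\|_2\le Cr$ and $\|\hat\delta\|_1\le C\sqrt s\,r$.

*Scores.* With probability at least $1-2/p$, $\|g-m(0)\|_\infty\le\lambda/2$. Also $\|m(0)\|_2\le Ch^2$ and $\|\hat g\|_\infty\le\lambda$. Since $\psi_h$ is monotone,
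$$\frac1n\sum_i|v_i|\,|x_i^\top\hat\delta|=(g-\hat g)^\top\hat\delta\le Cr^2.$$
Distinguishing whether $|x_i^\top\hat\delta|>r$, we have
$$|v_i|\le\frac{|v_i|\,|x_i^\top\hat\delta|}r+\{\psi_h(\varepsilon_i+r)-\psi_h(\varepsilon_i-r)\}.$$
The terms in braces are independent, lie in $[0,1]$, and have mean at most $2\bar fr$. Bernstein's inequality gives $\|v\|_1\le N_0:=\lceil Cnr\rceil$ with probability at least $1-1/p$.

*Sparsity.* By a union bound, with probability at least $1-1/p$,
$$|v'^\top Xu|\le C\{N_0\|u\|_0(N_0+\|u\|_0)L\}^{1/2}$$
for all $u\in\{0,\pm1\}^p$ and all $v'\in\{0,\pm1\}^n$ with $\|v'\|_0\le N_0$. Since $\|v\|_\infty\le1$, the vector $v$ lies in the convex hull of these $v'$. Take $u=\operatorname{sign}\hat\beta$ and $\hat s=\|\hat\beta\|_0$. From $\hat s\lambda=u^\top g+v^\top Xu/n$ we obtain
$$\tfrac12\sqrt{\hat s}\,\lambda\le Ch^2+Cr\sqrt L+C\sqrt r\,\sqrt{\hat s}\,\lambda.$$
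As $r\to0$, this gives $\hat s\le CsL$. ■

**Proof of Corollary 1.** We have $\mathbb E|\psi_h(\varepsilon)-\psi_0(\varepsilon)|\le Ch$, so Lemma 2 gives $\mathbb E\eta_n\le C(h+r)$. Apply Theorem 3 conditionally on $X$. Then use (A.4), $\|X\|_\infty^2=O_{\mathbb P}(L)$ and $\|\bar J-J\|_\infty=O_{\mathbb P}(\sqrt{L/n})$. Finally, $\|\hat J-\hat J^{\rm c}\|_\infty\le\kappa_u\|X\|_\infty^2\hat d/(nh)$, and $\hat d\le CsL$ by Lemma 2. ■

**Proof of Theorem 4.** We represent the leverages by a random set of $s$ observations. We then show that these observations behave almost like an independent sample whose residuals have density $K_h$.

*Step 1: reduction to the support.* Let $\psi^o$ be the score vector of (1) restricted to the columns in $S$. The proof of Lemma 2 applies to this restricted problem. So with probability tending to one its solution has the signs of $\beta_S^*$, and $X_S^\top\psi^o=n\lambda\operatorname{sign}\beta_S^*$.

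Write $X_{S^c}=X_S\Sigma_{SS}^{-1}\Sigma_{SS^c}+E$, where $E$ is Gaussian and independent of $(X_S,\varepsilon)$. For large $c_\lambda$, $\|E^\top\psi^o\|_\infty<n\lambda/2$ with probability tending to one. Assumption 5 then gives $\|X_{S^c}^\top\psi^o\|_\infty<n\lambda$, so the restricted solution minimizes (1). By Lemmas 1 and 2, $\hat\psi=\psi^o$ and $\operatorname{sign}\hat\beta=\operatorname{sign}\beta^*$.

Put $Z=X_S\Sigma_{SS}^{-1/2}$, with rows $z_i$, and $b=n\lambda\Sigma_{SS}^{-1/2}\operatorname{sign}\beta_S^*$. Then $\|b\|_2\le Cnr$. On the event just described, $u=\Sigma_{SS}^{1/2}\hat\delta_S$ solves
$$Z^\top\psi_h(\varepsilon-Zu)=b. \tag{A.5}$$

Almost surely, any solution of (A.5) has $D_{ii}>0$ for at least $s$ indices. Otherwise $b-\sum_{i\notin\mathcal I}q_iz_i$ would lie in the span of $\{z_i\}_{i\in\mathcal I}$ for some $|\mathcal I|<s$ and some $q_i\in\{\tau-1,\tau\}$, which has probability zero. So $Z^\top DZ$ is positive definite, and by convexity the solution is unique. In Steps 2–4, $\hat\varepsilon$, $\hat\psi$ and $D$ refer to this solution whenever it exists.

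*Step 2: a random basis.* Given the data, draw a set $B$ of $s$ observations with probability
$$\det(Z_B)^2\prod_{i\in B}D_{ii}\Big/\det(Z^\top DZ),$$
where $Z_B$ consists of the rows in $B$. This is volume sampling (Dereziński and Warmuth, 2018). By the Cauchy–Binet formula, $i\in B$ with probability $H_{ii}$. Hence, on the event of Step 1,
$$\hat J-\hat J^{\rm c}=\frac s{nh}\,\mathbb E[M_B\mid\text{data}],\qquad M_B=\frac1s\sum_{i\in B}K(\hat\varepsilon_i/h)\,x_ix_i^\top. \tag{A.6}$$

*Step 3: an exact density.* The following change of variables is in the spirit of the finite-sample density of Koenker and Bassett (1978). Fix $B$, and put $q=\hat\psi_{B^c}$. For $q\ne0$, let the columns of $O(q)$ be an orthonormal basis of $q^\perp$, chosen piecewise smoothly. Equation (A.5) holds exactly when, for a unique matrix $U$,
$$Z_{B^c}=\|q\|_2^{-2}\,q\,(b-Z_B^\top\hat\psi_B)^\top+O(q)U.$$
Together with $\varepsilon=\hat\varepsilon+Zu$, this defines a map $(u,\hat\varepsilon,Z_B,U)\mapsto(\varepsilon,Z)$. It is locally Lipschitz on each piece, and injective where $Z^\top DZ$ is positive definite.

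To compute its Jacobian, treat $b$ as an extra variable and compose three maps:
$$(u,\hat\varepsilon,Z_B,U,b)\mapsto(u,\hat\varepsilon,Z)\mapsto(u,\varepsilon,Z)\mapsto(b,\varepsilon,Z).$$
Their absolute Jacobians are $\|q\|_2^{-s}$, $1$ and $\det(Z^\top DZ)$. The composite leaves $b$ unchanged, so its Jacobian at fixed $b$ is the same product. This calculation is valid for every $b$, except on the null set where some $\hat\varepsilon_i/h$ is an endpoint of the support of $K$.

The factor $\det(Z^\top DZ)$ cancels the denominator in Step 2. By the area formula, $(B,u,\hat\varepsilon,Z_B,U)$ has, on $\{q\neq0\}$, density proportional to
$$\|q\|_2^{-s}\det(Z_B)^2\prod_{i\in B}K_h(\hat\varepsilon_i)\prod_{i=1}^nf(\varepsilon_i)\,\exp\Big(-\frac{\|Z_B\|_F^2+\|U\|_F^2}2-\frac{\|b-Z_B^\top\hat\psi_B\|_2^2}{2\|q\|_2^2}\Big).$$

Condition on $\Theta=(B,u,\hat\varepsilon_{B^c},U)$. Let $\mathbb Q$ be the law under which the pairs $(x_i,\hat\varepsilon_i)_{i\in B}$ are independent with distribution $N(0,\Sigma)\otimes K_h$. Since $E$ is independent of $(Z,\varepsilon,B)$, the conditional law of these pairs has $\mathbb Q$-density proportional to $\det(Z_B)^2e^\Lambda$, where
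$$\Lambda=\frac{\|b\|_2^2-\|b-Z_B^\top\hat\psi_B\|_2^2}{2\|q\|_2^2}+\sum_{i\notin B}\log\frac{f(\varepsilon_i^\circ-q_i\hat\psi_B^\top Z_Bu/\|q\|_2^2)}{f(\varepsilon_i^\circ)}+\sum_{i\in B}\log\frac{f(\hat\varepsilon_i+z_i^\top u)}{f(0)}.$$
Here $\varepsilon^\circ=\hat\varepsilon_{B^c}+\|q\|_2^{-2}q\,b^\top u+O(q)Uu$ depends only on $\Theta$.

*Step 4: comparison with $\mathbb Q$.* Fix a large constant $C_1$, and let $\mathcal Z=\{\|Z_B\|_2\le C_1\sqrt{sL}\}$. Call $\Theta$ good if
$$\|u\|_2\le C_1r,\qquad \|q\|_2^2\ge n/C_1,\qquad \sum_{i\notin B}|(\log f)'(\varepsilon_i^\circ)|\le C_1n.$$

Suppose $\Theta$ is good and $\mathcal Z$ holds. Then $\|Z_B^\top\hat\psi_B\|_2\le Cs\sqrt L$, so the first term of $\Lambda$ is at most $Csr\sqrt L$ in absolute value. Each shift in the second term is at most $Csr\sqrt L/n$, so that term obeys the same bound. For the third term, the sums $\sum_{i\in B}|z_i^\top u|$ and $\sum_{i\in B}(z_i^\top u)^2$ are at most $Csr\sqrt L$, and
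$$-C(|t|+t^2)\le\log\{f(t)/f(0)\}\le C\min(|t|,1).$$
Altogether,
$$-Csr\sqrt L-C\sum_{i\in B}(|\hat\varepsilon_i|+\hat\varepsilon_i^2)\le\Lambda\le Csr\sqrt L+C\sum_{i\in B}\min(|\hat\varepsilon_i|,1). \tag{A.7}$$

Under $\mathbb Q$, $\det(Z_B)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_s$ variables. Its mean is $s!$ and its second moment is $(s!)^2(s+1)(s+2)/2$. Since $\mathbb Q(\mathcal Z^c)\le2e^{-sL}$, we have $\mathbb E_{\mathbb Q}[\det(Z_B)^2\,\mathbb I_{\mathcal Z}]\ge s!/2$ for large $n$.

By (A.7), independence and Jensen's inequality, the normalizing constant of the conditional law is at least $\frac12s!\,e^{-Cs(h+r\sqrt L)}$. Also $\mathbb E_{\mathbb Q}\,e^{C\min(|\hat\varepsilon_i|,1)}\le1+C'h$. The Cauchy–Schwarz inequality therefore gives, for every event $\mathcal F$ determined by the pairs in $B$,
$$\mathbb P(\mathcal F\cap\mathcal Z\mid\Theta)\le Cs\,e^{Cs(h+r\sqrt L)}\,\mathbb Q(\mathcal F)^{1/2}. \tag{A.8}$$

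Take $\mathcal F=\{\|M_B-R_K\Sigma\|_\infty>C_2\omega_n\}$. Under $\mathbb Q$, $M_B$ is an average of $s$ independent matrices with mean $R_K\Sigma$ and sub-exponential entries. So $\mathbb Q(\mathcal F)\le2p^2\exp(-cC_2^2s\omega_n^2)$. Since $s\omega_n^2=s(h+r\sqrt L)+L$, the right side of (A.8) is at most $1/p$ for large $C_2$.

*Step 5: conclusion.* There is an event $\mathcal E$ of the data, with probability tending to one, on which the following hold:

- the conclusion of Step 1, and $\|X\|_\infty^2\le CL$;
- $\mathcal Z$ for every $B$, by a union bound over the $\binom ns$ subsets;
- goodness of $\Theta$ for every $B$.

For the last item, the bound on $u$ is Lemma 2. The bound on $q$ follows from $\|\hat\psi-\psi_0(\varepsilon)\|_1=o_{\mathbb P}(n)$. The third condition follows from the law of large numbers, because $|\varepsilon_i-\varepsilon_i^\circ|\le1$ and $(\log f)'$ is Lipschitz.

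By Step 4, $\mathbb P(\mathcal E\cap\mathcal F)\le1/p$. On $\mathcal E$,
$$\|\mathbb E[M_B\mid\text{data}]-R_K\Sigma\|_\infty\le C_2\omega_n+CL\,\mathbb P(\mathcal F\mid\text{data})=C_2\omega_n+O_{\mathbb P}(L/p).$$
Since $L/p\le L/s\le\omega_n$, the theorem follows from (A.6). ■

Let $w_j$ be the $j$-th row of $J_h^{-1}$, and put
$$\sigma_j^2=\tau(1-\tau)w_j^\top\Sigma w_j,\qquad \xi_j=\sqrt n\,(\hat\delta_j+w_j^\top\hat g)/\sigma_j.$$
Thus $\xi_j$ is the standardized error of the debiased estimator built from the true inverse Hessian.

**Lemma 3** *Suppose Assumptions 1–4 hold, $h\ge1/n$ and $rL\le1$. Let $|G|\le s$, $s^3L^5\ll n|G|^2$ and $nh^4\ll|G|$. Draw $j$ uniformly from $G$, independently of the data. Then, for any deterministic signs $\iota_j$, the variable $\iota_j\xi_j$ converges in distribution to $N(0,1)$.*

**Proof.** Put $\chi_i(\delta)=\psi_h(\varepsilon_i-x_i^\top\delta)-\psi_h(\varepsilon_i)$, and let $E_n(\delta)=n^{-1}\sum_i\{x_i\chi_i(\delta)-\mathbb Ex_i\chi_i(\delta)\}$. Then
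$$\hat\delta+J_h^{-1}\hat g=J_h^{-1}\{g-m(0)\}+\Gamma,\qquad \Gamma=J_h^{-1}\{J_h\hat\delta+m(\hat\delta)\}+J_h^{-1}E_n(\hat\delta).$$
By (A.4) and Lemma 2, the first part of $\Gamma$ has Euclidean norm $O_{\mathbb P}(r^2+h^2)$.

For the second part, fix $\|a\|_2\le C$ and $\|\delta\|_2\le Cr$. We have $|\chi_i|\le1$ and $\mathbb E(|\chi_i|\mid x_i)\le\bar f|x_i^\top\delta|$. Hence $\mathbb E|a^\top x_i\chi_i|^l\le l!\,C^lr$ for $l\ge2$. By Bernstein's inequality,
$$|a^\top E_n(\delta)|\le C\big(\sqrt{rt/n}+t/n\big)$$
with probability at least $1-2e^{-t}$.

Apply this with $a=J_h^{-1}a'$, where $a'$ ranges over a $1/2$-net of the unit sphere supported on $G$. Let $\delta$ range over the union of $n^{-5}$-nets of the balls of radius $Cr$ in all coordinate subspaces of dimension at most $CsL$. The logarithm of the number of pairs is at most $CsL^2$, so we may take $t=C'sL^2$. The discretization error is negligible, because $\psi_h$ is $\kappa_un$-Lipschitz and $\|X\|_\infty^2=O_{\mathbb P}(L)$. Lemma 2 now gives
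$$\|\Gamma_G\|_2=O_{\mathbb P}(r^{3/2}L^{1/2}+h^2).$$
By the growth conditions, $n\|\Gamma_G\|_2^2/|G|=o_{\mathbb P}(1)$. So $\sqrt n\,\Gamma_j=o_{\mathbb P}(1)$ for the random index $j$.

Finally, $w_j^\top\{g-m(0)\}$ is an average of independent centered variables with variance $\sigma_j^2\{1+O(h)\}$ and bounded third moments. The $\sigma_j$ are bounded away from zero. The Berry–Esseen theorem therefore applies uniformly in $j$. ■

**Proof of Theorem 5.** We first recall the argument of Cai et al. (2011). Suppose $A$ is symmetric and $\|A-J_h\|_\infty\le\gamma_n/M'$. Then each $w_j$ is feasible for the $j$-th row of the program, so $\|\hat w_j\|_1\le\|w_j\|_1\le M'$. It follows that $\|\hat WJ_h-I\|_\infty\le2\gamma_n$, and hence $\|\hat W-J_h^{-1}\|_\infty\le2M'\gamma_n$.

Symmetrization preserves this last bound and does not increase $\|\hat w_j\|_1$. Since $\|\hat w_j\|_1\le\|w_j\|_1$, at least half of $\|\hat w_j-w_j\|_1$ lies on the support of $w_j$. Therefore
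$$\max_j\|\hat w_j-w_j\|_1\le4kM'\gamma_n. \tag{A.9}$$

By Corollary 1, (A.9) holds with probability tending to one in both cases of the theorem. Since $\|\hat g\|_\infty\le\lambda$,
$$\sqrt n\,|(\hat w_j-w_j)^\top\hat g|\le Ck\gamma_n\sqrt L\to0.$$
Also $\|\hat\Sigma-\Sigma\|_\infty=o_{\mathbb P}(1)$, so $\tau(1-\tau)\hat w_j^\top\hat\Sigma\hat w_j=\sigma_j^2\{1+o_{\mathbb P}(1)\}$ uniformly in $j$.

The studentized error in (2) is thus $\{1+o_{\mathbb P}(1)\}\{\xi_j+o_{\mathbb P}(1)\}$. The condition $\epsilon_n\to0$ implies $h\ge1/n$ and $rL\le1$ for large $n$. Lemma 3 completes the proof. ■

**Proof of Theorem 6.** The growth conditions give $(\epsilon_n+\omega_n)\sqrt L\to0$, so a suitable $\gamma_n$ exists. Since $J_h=f_hI$, Assumption 6 holds with $k=1$. The claim about $\hat J^{\rm c}$ is then Theorem 5 with $G=S$.

By Corollary 1 and Theorem 4,
$$\|(1+\theta_n)^{-1}\hat J-J_h\|_\infty=O_{\mathbb P}(\epsilon_n+\omega_n)=o_{\mathbb P}(\gamma_n).$$
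Dividing the input of the CLIME program by $1+\theta_n$ multiplies its solution by $1+\theta_n$. So (A.9) holds with $(1+\theta_n)\hat w_j$ in place of $\hat w_j$. Arguing as in the previous proof, the studentized error $T_j$ of $\hat\Delta_j(\hat J)$ satisfies, uniformly in $j$,
$$T_j=\{1+o_{\mathbb P}(1)\}\Big\{(1+\theta_n)\xi_j-\theta_n\frac{\sqrt n\,\hat g_j}{\sqrt{\tau(1-\tau)}}+o_{\mathbb P}(1)\Big\}. \tag{A.10}$$

Let $j$ be uniform on $S$, and put $\iota_j=\operatorname{sign}\beta_j^*$. By Step 1 in the proof of Theorem 4, $\hat g_j=\lambda\iota_j$ with probability tending to one. The middle term in the last braces of (A.10) is then $-\iota_j\mu_n\{1+o(1)\}$. There are two cases.

- If $\mu<\infty$, then $\theta_n\to0$. Lemma 3 shows that $\iota_jT_j$ converges in distribution to $N(-\mu,1)$, which gives the stated coverage.
- If $\mu=\infty$, then $\mu_n/(1+\theta_n)\ge c\min(\mu_n,\sqrt L)\to\infty$. So $|T_j|\to\infty$ in probability, and the coverage tends to zero.

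Now let $j\notin S$. With probability tending to one, $\hat\delta_j=0$ and $\hat g_j=X_j^\top\psi^o/n$. Then (A.10) reduces to
$$T_j=\{1+o_{\mathbb P}(1)\}\Big\{\frac{X_j^\top\psi^o}{\sqrt{n\tau(1-\tau)}}+o_{\mathbb P}(1)\Big\}.$$
The column $X_j$ is standard Gaussian and independent of $\psi^o$, and $\|\psi^o\|_2^2/n\to\tau(1-\tau)$ in probability. So $T_j$ is asymptotically standard normal. ■
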